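# Tight Approximation Bounds for Capacitated k-Median with Unsplittable Demands and (1+ε)-Blowups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the metric capacitated $k$-median problem in which every client must be served by a single facility. Demands are vectors over $m$ resources. Each facility has an arbitrary capacity, which is the same in all resources. For fixed $m$ and $\varepsilon$, we give a randomized polynomial-time algorithm that opens at most $k$ facilities and at most $\varepsilon k$ extra copies of facilities, exceeds no capacity by more than a factor $1+\varepsilon$, and pays $O(m\log(1/\varepsilon))$ times the optimal cost. For all $m$ and all sufficiently small $\varepsilon$, we show that this ratio is optimal up to an absolute constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for uniform capacities. The lower bound also holds for unsplittable facility location with hard uniform capacities. Hence, unless $\mathrm P=\mathrm{NP}$, that problem has no deterministic approximation with capacity blowup $1+\varepsilon$ and a ratio independent of $\varepsilon$.

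## 1 Introduction

Imagine that you operate a hosting service and can afford $k$ servers. Each customer must be placed on one server, where it occupies known amounts of memory and bandwidth, and you want customers to be close to their servers. Deciding whether the customers fit at all is NP-hard, so you agree to buy one percent more servers and to run each of them one percent over its rating. How close to the best total distance can you then get? How much worse does the answer become as the one percent shrinks?

These are questions about the *capacitated $k$-median problem with unsplittable demands*. In the companion *facility location* problem, opening costs replace the bound $k$. Both are defined in Section 2, and all distances in this paper are metric.

Earlier work, all for a single resource, can be summarized as follows.

1. Shmoys, Tardos, and Aardal [18] gave a constant-factor algorithm for facility location with uniform capacities and capacity blowup 4.
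2. Korupolu, Plaxton, and Rajaraman [12] used local search to obtain constant factors for both problems, with uniform capacities and capacity blowup 2. For the $k$-median problem they open $(5+\varepsilon)k$ facilities.
3. For unit or splittable demands, constant factors depending on $\varepsilon$ are known with $(1+\varepsilon)k$ facilities [13, 14], and with capacity blowup $1+\varepsilon$ [5, 7]; see also [6]. The rounding of Shmoys and Tardos [17] makes such solutions unsplittable, but it may add a whole client to every facility. The guaranteed capacity blowup is then no better than 2.
4. For facility location, Bateni and Hajiaghayi [3] achieved capacity blowup $1+\varepsilon$ with ratio $O(\log n)$, where $n$ is the number of locations. They need quasi-polynomial time for nonuniform capacities.
5. Behsaz, Salavatipour, and Svitkina [4] obtained constant factors for uniform facility location with blowups $3/2$ and $4/3$. They raised the question of whether blowup $1+\varepsilon$ is possible with ratio $O(1)$, or at least with a ratio depending only on $\varepsilon$.

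We determine, up to an absolute constant, the best ratio for the $k$-median problem when both blowups are $1+\varepsilon$. With $m$ resources and small $\varepsilon$ it is $\Theta(m\log(1/\varepsilon))$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The algorithm (Theorem 3.1) allows capacities to vary arbitrarily between facilities, and a client may be too large for most facilities. The lower bound (Theorem 7.1) needs only uniform capacities. It also applies to facility location, where it answers the $O(1)$ form of the question in [4] in the negative. Tables 1 and 2 compare the bounds.

| *Capacities* | *Ratio* | *Facilities* | *Capacity blowup* | *Reference* |
|---|---|---|---|---|
| uniform | $O(1/\varepsilon)$ | $(5+\varepsilon)k$ | 2 | [12] |
| uniform | $O(\varepsilon^{-2}\log(1/\varepsilon))$ | $(1+\varepsilon)k$, copies allowed | 2 | [14, 17] |
| uniform | function of $\varepsilon$ | $k$ | $2+\varepsilon$ | [5, 7, 17] |
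| arbitrary | $O(m\log(1/\varepsilon))$ | $k$, plus $\varepsilon k$ copies | $1+\varepsilon$ | this paper |
| uniform | hardness $\Omega(m\log(1/\varepsilon))$ | $(1+\varepsilon)k$, copies allowed | $1+\varepsilon$ | this paper |

Table 1: The $k$-median problem with unsplittable demands. Earlier results have $m=1$.

| *Ratio* | *Capacity blowup* | *Reference* |
|---|---|---|
| $16+\varepsilon$ | 2 | [12] |
| $O(1)$ | $4/3$ | [4] |
| $O(\log n)$ | $1+\varepsilon$ | [3] |
| hardness $\Omega(\log(1/\varepsilon))$ | $1+\varepsilon$ | this paper |

Table 2: Facility location with unsplittable demands, hard uniform capacities, and $m=1$.

The algorithm has two limitations. First, its $\varepsilon k$ additional facilities may duplicate facilities that are already open. Duplicates can be avoided when capacities are uniform and every client location is a candidate site (Corollary 3.2). We give no algorithm that opens only $k$ facilities, and none for facility location. Second, the exponent of the running time is a very large function of $m$ and $\varepsilon$.

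Both bounds come from one quantity. At precision $\varepsilon$ there are $(1/\varepsilon)^{\Theta(m)}$ distinguishable demands of comparable size. A fractional packing can be rounded with little waste in any region that has many more clients than that. Forming such regions costs a factor logarithmic in their size. Conversely, in a graph of bounded degree, that many distinguishable demands can give distinct names to all clients within distance $\Theta(m\log(1/\varepsilon))$ of each other. A packing mistake then cannot be repaired nearby.

Several of our tools are borrowed. We use the filtering of Lin and Vitter [15], the rounding of sizes familiar from bin packing [8], and Bartal's ball carving [2], tuned to local growth as in [1]. Configuration programs for small groups of facilities were used by Li [14]. The lower bound adapts the reduction from three-dimensional matching to 4-partition [9]; complementary coordinates are used in a similar way in [19]. The new ingredients are the partition that stops at the first scale of rapid growth, the reduction of arbitrary capacities to bands of comparable demands, and the use of locally distinct names in the reduction.

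Section 2 gives the definitions. Section 3 states the upper bound and finds an initial solution. Section 4 simplifies the instance, Section 5 partitions it, and Section 6 completes the algorithm. Section 7 proves the lower bound. Appendix A treats bounded $k$.

## 2 The Problems

Let $N$ be a set of $n$ locations and let $F\subseteq N$ be the set of facilities. The distances $c(i,j)$ are nonnegative and symmetric and obey the triangle inequality. Each location $j$ is a client with *demand* $d_j\in\mathbf R_{\ge0}^m$ and *weight* $w_j=\|d_j\|_1$. Clients of weight zero are ignored. Each facility $i$ has a capacity $u_i>0$ in every resource.

A *solution* opens at most $k$ distinct facilities and assigns each client $j$ to one open facility $\sigma(j)$. The demands assigned to $i$ must sum to at most $u_i$ in every coordinate. The cost is $\sum_j w_j\,c(j,\sigma(j))$. We assume that a solution exists and write $C^*$ for the optimal cost. For $m=1$ and equal capacities, this is the unsplittable $k$-median problem of [12]. In the facility location problem there is no bound $k$, each facility may be opened at most once, and opening costs are added to the objective.

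An *$\varepsilon$-relaxed solution* opens at most $k$ distinct facilities and at most $\varepsilon k$ *extra copies* of members of $F$. A copy has the location and capacity of its original. Each open facility or copy may be loaded to $1+\varepsilon$ times its capacity.

We use two standard tools.

**Fact 2.1** *Clients of total weight $W$, each of which fits in facility $i$ on its own, can be packed into at most $1+2W/u_i$ copies of $i$.*

**Proof:** Start from singletons, and merge two groups whenever their combined weight is at most $u_i$. At the end, at most one group has weight $u_i/2$ or less. ■

**Theorem 2.2 (Shmoys and Tardos [17])** *A fractional assignment of jobs with scalar sizes to machines can be rounded to an integral assignment of no greater cost. The load of each machine exceeds its fractional load by at most the size of the largest job that had a positive fraction on it.*

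## 3 The Algorithm

**Theorem 3.1 (Upper Bound)** *Fix $m\ge1$ and $0<\varepsilon\le1/2$. There is a randomized polynomial-time algorithm that, with probability at least $1/2$, returns an $\varepsilon$-relaxed solution of cost $O(m\log(1/\varepsilon))\,C^*$. The hidden constant is absolute.*

**Corollary 3.2** *If capacities are uniform and $F=N$, the same ratio and capacity blowup are achieved with at most $(1+\varepsilon)k$ distinct facilities and no copies.*

**Proof:** Move each nonempty facility or copy to the nearest of its own clients. The new locations are distinct, and no client's distance more than doubles. ■

We prove the theorem in three stages. First, we replace the clients by $O_{m,\varepsilon}(k)$ items and sort the items into bands of comparable weight. Second, we cut each band into cells of bounded size. Third, we solve and round a linear program in which each cell chooses a complete local solution. Whatever the rounding leaves unserved falls back on an initial solution, at the price of a few extra copies.

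We may assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/10$. It suffices to find an $O(\varepsilon)$-relaxed solution, since $\varepsilon$ can be rescaled. The parameters are

$$D=(6/\varepsilon)^m,\qquad Q=100m^2D^2/\varepsilon^3,\qquad \Delta=Q^4,\qquad L=Q^3,\qquad P=Q^{20}.$$

Note that $\log P=O(m\log(1/\varepsilon))$. We assume that $\varepsilon k\ge P^L+1$. Smaller values of $k$ are handled in Appendix A.

The algorithm uses an estimate $\hat C>0$, and we bound its cost by $O(\log P)\hat C$ whenever $\hat C\ge C^*$. We try polynomially many powers of two and keep the cheapest output that meets the bounds on loads and copies. If $C^*>0$, one estimate lies in $[C^*,2C^*]$. If $C^*=0$, a small enough estimate forces the cost to be zero.

### 3.1 Finding an Initial Solution

**Lemma 3.3** *In polynomial time we can assign the clients to at most $10mk$ copies of facilities, with no capacity violated and with cost at most $12C^*$.*

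**Proof:** Minimize $\sum w_jc(i,j)x_{ij}$ over $x,y\ge0$ subject to

$$\sum_i x_{ij}=1,\qquad x_{ij}\le y_i,\qquad \sum_i y_i\le k,\qquad \sum_{i,j}\frac{w_jx_{ij}}{u_i}\le mk,$$

with $x_{ij}=0$ when $j$ does not fit in $i$. The optimal solution is feasible for this program. Put $a_j=\sum_i c(i,j)x_{ij}$ and $b_j=\sum_i x_{ij}/u_i$, and let

$$F_j=\{i: x_{ij}>0,\ c(i,j)\le4a_j,\ 1/u_i\le4b_j\}.$$

Markov's inequality gives $\sum_{i\in F_j}y_i\ge1/2$. Scan the clients by nondecreasing $a_j$, and select $j$ if $F_j$ is disjoint from the sets of the clients selected earlier. At most $2k$ clients are selected.

Each $F_j$ shares a facility $i$ with the set $F_{j'}$ of a selected client $j'$ with $a_{j'}\le a_j$. Send $j$ to a fixed facility of largest capacity in $F_{j'}$. Its distance from $j$ is at most $4a_j+8a_{j'}\le12a_j$. Its capacity is at least $u_i\ge1/(4b_j)$, and $j$ fits in it. By Fact 2.1, at most $2k+2\sum_j4w_jb_j\le10mk$ copies are needed. ■

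## 4 Items and Bands

### 4.1 Items

The *direction* $\tau_j$ of client $j$ is $d_j/w_j$ with each coordinate rounded up to a multiple of $\varepsilon/m$. Thus

$$d_j\le w_j\tau_j\le d_j+\frac{\varepsilon w_j}{m}\mathbf 1,\qquad \|\tau_j\|_\infty\le1\le\|\tau_j\|_1. \tag{1}$$

There are at most $\binom{m/\varepsilon+2m}{m}\le D$ directions.

A *pile* consists of all clients that have a given direction and are assigned to a given copy by Lemma 3.3. There are at most $10mDk$ piles. From now on a pile is located at that copy; undoing this move costs at most $12C^*$. To *retire* a pile is to open an extra copy of its initial facility. This copy can serve any subset of the pile at distance zero.

Let $\delta=\varepsilon^3/(mD)$. A pile $p$ of weight $W_p$ is divided into *items* in three steps.

1. Start from single clients, and merge two items whenever their combined weight is at most $\delta W_p$. Afterwards, call an item *small* if its weight is at most $\delta W_p$. Every other item is a single client.
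2. At most one item has weight at most $\delta W_p/2$. Raise its weight to $\delta W_p/2$.
3. Round every weight up to a power of $1+\varepsilon$.

An item $v$ has the resulting weight $w_v$ and the direction $\tau_v$ of its pile. Its *type* is the pair $(w_v,\tau_v)$, and its true demand is at most $w_v\tau_v$. A pile has at most $3/\delta\le Q$ items, and there are at most $Qk$ items in all. An item $v$ of pile $p$ satisfies $W_p/Q\le w_v\le2W_p$.

Let $\hat u_i$ be $(1+10\varepsilon)u_i$ rounded up to a power of $1+\varepsilon$. A set of items, or a multiset of types, *fits* in $i$ if $\sum w_v\tau_v\le\hat u_i\mathbf 1$. By (1), a set that fits has weight at most $m\hat u_i$, and a set of weight at most $\hat u_i$ fits. So Fact 2.1 holds for items, with $\hat u_i$ in place of $u_i$.

**Lemma 4.1 (Reference Assignment)** *There is a set of at most $\varepsilon k$ piles such that the items of all other piles can be assigned to at most $k$ distinct facilities, so that each assigned set fits and the cost is at most $21C^*$.*

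**Proof:** Take an optimal solution. Measured from the locations of the piles, it costs at most $13C^*$. Let $f_{pi}$ be the weight it sends from pile $p$ to open facility $i$, and put $U_i=\sum_pf_{pi}\le mu_i$. We may assume $U_i>0$.

Call $i$ *minor* for $p$ if $U_i<\varepsilon^2W_p$. Exclude $p$ if more than $\varepsilon W_p$ of its weight goes to minor facilities. An excluded pile has $\sum_if_{pi}/U_i>1/\varepsilon$. Over all piles these sums total at most $k$, so at most $\varepsilon k$ piles are excluded.

Consider any other pile $p$, with item weights as they are after step 2. Its items that are not small keep their optimal assignment. Let $g_{pi}$ be the weight that the optimal solution sends to $i$ from clients in small items of $p$. The facilities that are not minor receive at least $W_p/2$ from $p$. Hence the small items of $p$ have total weight at most

$$\sum_{i\text{ not minor}}g_{pi}+\varepsilon W_p+\delta W_p\ \le\sum_{i\text{ not minor}}(g_{pi}+4\varepsilon f_{pi}).$$

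Spread them fractionally over these facilities, giving at most $g_{pi}+4\varepsilon f_{pi}$ to $i$. Every facility now receives at most $(1+4\varepsilon)f_{pi}$ from $p$.

Apply Theorem 2.2 to the small items, separately for each direction. A small item of $p$ with a positive fraction on $i$ has weight at most $\delta W_p\le\delta U_i/\varepsilon^2\le\varepsilon u_i/D$. So the $D$ roundings add at most $\varepsilon u_i$ to each coordinate. By (1), after step 3 the load of $i$ is at most

$$(1+\varepsilon)\big((1+4\varepsilon)(1+\varepsilon)+\varepsilon\big)u_i\le\hat u_i .$$

The cost is at most $(1+\varepsilon)(1+4\varepsilon)\cdot13C^*\le21C^*$. ■

### 4.2 Bands

Give pile $p$ the index $\lfloor\log_{Q^{10}}W_p\rfloor$. Some residue modulo $Q^2$ is taken by at most $k/Q\le\varepsilon k$ piles. We retire these piles and remove them from the instance and from the reference assignment. The remaining indices form runs of $Q^2-1$ consecutive integers. The piles of one run, together with their items, form a *band*.

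Two facilities are in the same *class* for a band if the same multisets of at most $\Delta$ of the band's types fit in them. Bands have the following properties.

- **B1.** An item is at least $Q^8$ times heavier than any item of a lower band.
- **B2.** The extreme item weights of a band satisfy $w_{\max}/w_{\min}\le Q^{10Q^2-8}$.
- **B3.** A band has at most $Q^5$ types and at most $Q^4$ classes.

Properties B1 and B2 follow from $W_p/Q\le w_v\le2W_p$. For B3, a range of ratio $Q^{10Q^2}$ contains fewer than $Q^4-2$ powers of $1+\varepsilon$. Moreover, no item fits when $\hat u_i<w_{\min}/m$, and any $\Delta$ items fit when $\hat u_i\ge\Delta w_{\max}$.

Bands can still interact, because a light item may share a facility with a much heavier one. For an item $v$ outside the highest band, let its *host* be a nearest item of a higher band.

A *plan* gives each item one of four roles.

- It belongs to a *regular group*. This is a set of at most $\Delta$ items of one band, assigned to a facility in which it fits. There are at most $k$ regular groups, and those of the same band use distinct facilities.
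- It belongs to an *extra group*. This is any set of items, assigned to a facility in which it fits.
- It is a *rider*, and is sent to its host.
- It stays with its pile, which is retired.

The *cost* of a plan is the sum over items of weight times distance sent. Its *overhead* is the number of extra groups plus the number of piles it retires.

**Lemma 4.2 (Realizing a Plan)** *A plan of cost $X$ and overhead $O(\varepsilon k)$ yields, in polynomial time, an $O(\varepsilon)$-relaxed solution of cost at most $2X+12C^*$.*

**Proof:** If an item $v$ has at most $Q^3$ riders, they follow $v$ wherever it goes. Otherwise, split its riders into as few batches of size at most $Q^3$ as possible. Serve each batch by an extra copy of the initial facility of $v$'s pile. There are at most $2Qk/Q^3\le\varepsilon k$ batches in all.

By B1, the items that follow $v$, directly or indirectly, weigh at most $w_v\sum_{s\ge1}Q^{-5s}\le w_v/Q^4$. Followers therefore at most double the cost.

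We now check the loads. Followers add at most $m\hat u_i/Q^4\le\varepsilon\hat u_i$ to a group at $i$. Let a pile $p$ have an initial facility of capacity $u$, so that $W_p\le mu$. If $p$ is retired, followers add at most $2W_p/Q^3\le\varepsilon u$ to its copy. A batch served at $p$ weighs at most $4W_p/Q^5\le u$, followers included.

Finally, merge the regular groups of different bands that use the same facility $i$. The highest nonempty one contains an item $v$ with $w_v\le m\hat u_i$. By B1, the lower groups and their followers weigh at most $2\Delta w_v\sum_{s\ge1}Q^{-8s}\le\varepsilon\hat u_i$.

Each extra group and each retired pile uses one extra copy. Moving the clients back to their own locations adds at most $12C^*$ to the cost. ■

## 5 Partitioning a Band

The construction of this section is carried out separately for each band, each time with all of $F$. Put

$$r_j=16^j\cdot\frac{\hat C}{Qk\,w_{\max}}\qquad(0\le j\le L+1).$$

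By B2 and the choice of $L$, every item $v$ of the band satisfies

$$w_vr_1\le\frac{16\hat C}{Qk},\qquad w_vr_{L+1}\ge\frac{P\hat C}{k}. \tag{2}$$

For a pile $z$, let $n_j(z)$ be the number of piles of the band within distance $r_j$ of $z$. The *level* of $z$ is 1 if $n_1(z)\ge P$. Otherwise it is the least $j\in\{2,\dots,L\}$ with $n_j(z)\ge Pn_{j-1}(z)$, or $L+1$ if there is no such $j$. A pile of level $j\ge2$ satisfies

$$n_{j-1}(z)<Pn_{j-2}(z),\qquad n_{j-1}(z)<P^{j-1}. \tag{3}$$

For $j=L+1,L,\dots,2$, in that order, do the following with $r=r_{j-2}$.

1. Choose a maximal set of level-$j$ piles at pairwise distances greater than $2r$. These are the *centers* of level $j$. The choice ignores which piles have already been taken.
2. Each center in turn draws an independent $x\in[0,2r]$ with density proportional to $e^{-\lambda x}$, where $\lambda=(\ln P)/r$. It takes all piles and facilities within distance $2r+x$ that have not yet been taken. These form a *cell* of level $j$.

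Every pile left at the end has level 1. It forms a level-1 cell on its own and is the center of that cell. Facilities left at the end are *loose*. Cells of level $L+1$ are *top cells*.

For a cell $A$ with center $z$ and level $j$, put $b(A)=n_{j-1}(z)$ if $j\ge2$, and $b(A)=1$ if $j=1$. The cell has at most $b(A)\le P^L$ piles.

We need two properties of the partition. The first is that every cell other than a top cell is near a region with far more piles than it has.

**Lemma 5.1 (Hubs)** *We can attach each cell $A$ of level $j\le L$ to a location $h$, its* hub, *and give each hub a number $b(h)$, so that:*

*(i) all cells of a hub have the same level $j$, and their members are within $3r_j$ of it;*

*(ii) $b(A)\le b(h)$ whenever $A$ is attached to $h$;*

*(iii) summed over the hubs of all bands, $\sum_hb(h)\le k/Q^{16}$.*

**Proof:** Scan the cells of level $j$ by nonincreasing $b(A)$. If the center of $A$ is within $2r_j$ of an existing hub of level $j$, attach $A$ to that hub. Otherwise make the center a new hub $h$, attach $A$ to it, and set $b(h)=b(A)$. This gives (i) and (ii). Hubs of different levels or bands are regarded as distinct.

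The balls of radius $r_j$ around the hubs of level $j$ are disjoint. By the definition of levels, the ball around $h$ contains at least $Pb(h)$ piles of the band. There are at most $Qk$ piles in all, so $\sum_hb(h)\le LQk/P=k/Q^{16}$. ■

The second property is that nearby points are seldom separated. For a pile $p$ and a facility $i$, let $\rho(p,i)=0$ if they lie in the same cell. Otherwise let $\rho(p,i)=r_j$, where $j$ is the highest level of a cell containing $p$ or $i$.

**Lemma 5.2 (Separation)** $\mathbf E[\rho(p,i)]\le r_1+512\ln P\cdot c(p,i)$.

**Proof:** Fix $j\ge2$ and let $r=r_{j-2}$. We claim that fewer than $P$ centers of level $j$ lie within $4r$ of any given point. The balls of radius $r$ around these centers are disjoint, and they all lie within $9r\le r_{j-1}$ of each such center. Applying (3) to the center with the smallest $n_{j-2}$ proves the claim. So at most $2P$ centers of each level can reach $p$ or $i$.

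Let $z$ be such a center, and put $a=\max\{0,\min\{c(z,p),c(z,i)\}-2r\}$. Its ball contains at least one of $p,i$ with probability

$$\pi_z=\frac{e^{-\lambda a}-P^{-2}}{1-P^{-2}}.$$

It contains exactly one of them only if $a\le x\le a+c(p,i)$. This event has probability at most

$$\frac{\lambda\,c(p,i)\,e^{-\lambda a}}{1-P^{-2}}\le\lambda\,c(p,i)\,(\pi_z+2P^{-2}).$$

If $\rho(p,i)=r_j$ with $j\ge2$, then the first ball to contain $p$ or $i$ has level $j$ and contains exactly one of them. Let $\alpha_z$ be the probability that no ball before that of $z$ contains either point. Then $\sum_z\alpha_z\pi_z\le1$, where the sum is over the centers of all levels. Since $r_j\lambda=256\ln P$ at every level,

$$\mathbf E[\rho(p,i)]\le r_1+256\ln P\cdot c(p,i)\Big(\sum_z\alpha_z\pi_z+2PL\cdot2P^{-2}\Big).$$

The last factor is at most 2. ■

## 6 Choosing a Plan

### 6.1 The Linear Program

In each band that has a hub, we create one *slot* for every facility that is not in a top cell. A slot stands for using that facility only for items that arrive through a hub. It has the class of its facility, a hub, and a *length*.

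- If the facility lies in a cell of level $j$, the slot has that cell's hub and length $3r_j$.
- If the facility is loose, the slot is also called loose. It has the nearest hub of the band, and its length is the distance to that hub.

Cells and slots are called *units*. Each unit has a set of *configurations*.

A configuration of a cell retires some of the cell's piles and opens some of its facilities. Each item of the other piles is *placed* at an opened facility, *exported* to the hub, made a *rider* (if it has a host), or *deferred*. Each opened facility also has a multiset of types, called its *vacancies*. We require that an opened facility has at least one placed item, and that its placed items and vacancies number at most $\Delta$ and together fit in it. A top cell has no exports and no vacancies.

The cost of the configuration is a sum of weights times distances. A placed item pays the distance to its facility, an exported item the distance to the hub, and a rider the distance to its host. A vacancy pays the distance from the hub to its facility.

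A configuration of a slot either leaves it closed, or opens it with at most $\Delta$ vacancies that together fit in its facility. Each vacancy pays its weight times the length of the slot.

A cell has at most $QP^L$ items, so there are polynomially many configurations for fixed $m$ and $\varepsilon$.

The program has a variable $y_\gamma\ge0$ for each configuration $\gamma$, and these sum to 1 for each unit. In the constraints below, every count is weighted by $y$. There are also nonnegative variables $\phi_{thh'}$ for each type $t$ and hubs $h,h'$ of its band (possibly equal), $\xi_i$ for each facility $i$, and $s_{vi}$ for each item $v$ that fits in $i$.

- **L1.** At most $k$ facilities and slots are opened, and at most $2\varepsilon k$ piles are retired.
- **L2.** The number of exports of type $t$ at hub $h$ is $\sum_{h'}\phi_{thh'}$. The number of vacancies of type $t$ at $h$ is $\sum_{h'}\phi_{th'h}$.
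- **L3.** For each hub $h$ and class $\kappa$, count the facilities of class $\kappa$ opened by cells of $h$, together with the opened slots of $h$ that have class $\kappa$ and are not loose. This count is at most the number of facilities of class $\kappa$ in the cells of $h$.
- **L4.** Item $v$ is deferred with total $y$-weight $s_v=\sum_is_{vi}$. Moreover,
$$s_{vi}\le\xi_i,\qquad\sum_i\xi_i\le k/Q^3,\qquad\sum_{v,i}w_vs_{vi}/\hat u_i\le mk/Q^3.$$

Writing $w_t$ for the weight of type $t$, we minimize

$$\sum_\gamma y_\gamma\,\mathrm{cost}(\gamma)+\sum_{t,h,h'}w_t\,c(h,h')\,\phi_{thh'}+\sum_{v,i}w_v\,c(v,i)\,s_{vi}.$$

Theorem 3.1 follows from the next two lemmas.

**Lemma 6.1 (Value of the Program)** *With probability at least $9/10$ over the partitions, the program is feasible and has value $O(\log P)\hat C$.*

**Lemma 6.2 (Rounding)** *A feasible solution of value $X$ can be rounded, in randomized polynomial time, to a plan of expected cost at most $X$ and expected overhead $O(\varepsilon k)$.*

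**Proof of Theorem 3.1:** Apply Lemma 6.1, and apply Markov's inequality to both expectations in Lemma 6.2. With probability at least $7/10$ we obtain a plan of cost $O(\log P)\hat C$ and overhead $O(\varepsilon k)$. Making the random choices with polynomially many bits of precision keeps this probability above $1/2$. Lemma 4.2 turns the plan into the required solution. ■

### 6.2 Proof of Lemma 6.1

We convert the reference assignment into an integral solution of the program. Let $i(v)$ be the facility of item $v$ in that assignment. Retire the piles excluded in Lemma 4.1.

Call a facility *crowded* if it has more than $\Delta$ items. At most $Qk/\Delta=k/Q^3$ facilities are crowded. For each crowded facility $i$, defer its items and set $\xi_i$ and the corresponding $s_{vi}$ to 1. This satisfies L4 at cost at most $21C^*$.

At any other facility $i$, call the items of the highest band present *principal*, and make the others riders. Let $v_0$ be a principal item of $i$. A rider $v$ of $i$ is within $c(v,i)+c(v_0,i)$ of its host. By B1, these riders together weigh at most $w_{v_0}$. So all riders cost at most $21C^*$ in total.

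For a principal item $v$ of pile $p$, let $\rho_v=\rho(p,i(v))$, taken in the partition of $v$'s band. Put $\Gamma=\sum_vw_v\rho_v$. By (2) and Lemma 5.2,

$$\mathbf E[\Gamma]\le16\hat C+512\ln P\cdot21C^*.$$

With probability at least $9/10$ we have $\Gamma\le110000\,\hat C\ln P$. Assume that this holds, and treat each principal item $v$ as follows.

1. If $v$ and $i(v)$ lie in the same cell, place $v$ at $i(v)$.
2. If they do not, and one of them lies in a top cell, retire the pile of $v$.
3. Otherwise export $v$, create a vacancy of its type at $i(v)$, and send one unit of $\phi$ between the two hubs.

In case 2 we have $w_v\rho_v\ge P\hat C/k$ by (2). So this case retires at most $\Gamma k/(P\hat C)\le\varepsilon k$ piles. Delete all items of retired piles, together with their vacancies, flow, and variables $s_{vi}$.

A facility that now has a placed item is opened by its cell. A facility that has only vacancies is opened through its slot. Each facility of the reference assignment is opened at most once, and in only one band. Hence L1, L2, and L3 hold.

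It remains to bound the cost in case 3. Let $h$ be the hub of $v$, and let $h'$ be the hub of $i=i(v)$. Then $c(v,h)\le3\rho_v$. If $i$ lies in a cell, its vacancy pays a distance of at most $3\rho_v$, and $c(h,h')\le c(v,i)+6\rho_v$. If $i$ is loose, then $c(i,h')\le c(i,h)\le c(v,i)+3\rho_v$, and $c(h,h')$ is at most twice this bound. In both cases $v$ accounts for at most $w_v(3c(v,i)+12\rho_v)$. The total cost is $O(C^*+\Gamma)$. ■

### 6.3 Proof of Lemma 6.2

The rounding has four steps.

*Step 1: choosing configurations.* Fix a hub $h$. Consider the polytope of all vectors that give a distribution over configurations to each unit of $h$ and agree with $y$ on the following totals:

- the exports of each type and the vacancies of each type;
- the count of L3 for each class;
- the number of opened facilities and slots.

By B3 there are at most $Q^6$ totals. At a vertex of the polytope, the number of positive variables is at most the number of units plus $Q^6$. So at most $Q^6$ units are *fractional*, meaning that they use more than one configuration. Write the restriction of $y$ as a convex combination of vertices, and choose one vertex with the corresponding probability.

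Do the same once for all top cells of all bands together, preserving only the number of opened facilities. At most one top cell is fractional.

A unit that is not fractional adopts its configuration. A fractional unit opens nothing and retires all its piles. Each configuration $\gamma$ is adopted with probability at most $y_\gamma$, and none of the preserved totals increases. In particular, at most $k$ facilities and slots are open.

By Lemma 5.1, the fractional units retire at most $Q^6\sum_hb(h)+P^L\le2\varepsilon k$ piles. A cell of $h$ opens at most $Qb(h)$ facilities, so any configuration of a unit of $h$ has at most $Q^5b(h)$ vacancies. The total amount of vacancies lost with the fractional units is therefore at most $Q^{11}\sum_hb(h)\le\varepsilon k$.

*Step 2: filling vacancies.* Let $E_{th}$ and $V_{th}$ be the numbers of exports and vacancies of type $t$ at $h$ according to $y$. Let $E'_{th}\le E_{th}$ and $V'_{th}\le V_{th}$ be the numbers after step 1. Whenever $\phi_{thh'}>0$, join each exported item of type $t$ at $h$ to each vacancy of type $t$ at $h'$. Give the edge cost $w_tc(h,h')$ and value $\phi_{thh'}/(E_{th}V_{th'})$.

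By L2, these values form a fractional matching whose cost is at most that of $\phi$. The amount of exported items that it leaves unmatched is

$$\sum_{t,h,h'}\phi_{thh'}\frac{E'_{th}}{E_{th}}\Big(1-\frac{V'_{th'}}{V_{th'}}\Big)\le\sum_{t,h'}(V_{th'}-V'_{th'})\le\varepsilon k .$$

By the integrality of minimum-cost flow, we can find an integral matching of no greater cost that leaves at most $\varepsilon k+1$ exported items unmatched. Matched items fill their vacancies. Unmatched items stay with their piles, which are retired.

*Step 3: seating the slots.* An open loose slot uses its own facility. Any other open slot, with hub $h$, receives a facility of its class that lies in a cell of $h$ and is not opened by that cell. By L3 these facilities can be chosen distinct. The items of the slot fit in the new facility because the class is the same. By Lemma 5.1, the distance from $h$ to the new facility is at most the length of the slot.

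We now have at most $k$ regular groups, and those of one band use distinct facilities. By the triangle inequality, the cost of these groups and of the riders is at most the cost of the adopted configurations plus that of the matching.

*Step 4: serving deferred items.* Let $Z=\sum_i\xi_i$. If $Z=0$, no item is deferred. Otherwise draw $K=\lfloor\varepsilon k\rfloor$ facilities independently, choosing $i$ with probability $\xi_i/Z$. A deferred item $v$ examines the draws in order, accepts a draw of $i$ with probability $s_{vi}/\xi_i$, and goes to the first facility it accepts. If it accepts none, it stays with its pile, which is retired.

Item $v$ is deferred with probability at most $s_v$. So the probability that it is deferred and accepts no draw is at most $s_ve^{-Ks_v/Z}\le Z/K$. The expected number of piles retired in this way is at most $QkZ/K\le\varepsilon k$.

Given that $v$ accepts a draw, it goes to $i$ with probability $s_{vi}/s_v$. Hence it goes to $i$ with overall probability at most $s_{vi}$. The expected cost of this step is thus at most the last term of the objective. Pack the items sent to each facility into extra groups using Fact 2.1. By L4, the expected number of extra groups is at most $K+2mk/Q^3\le2\varepsilon k$.

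The adopted configurations retire at most $2\varepsilon k$ piles in expectation, by L1. Adding the contributions of the four steps proves the lemma. ■

## 7 The Lower Bound

**Theorem 7.1 (Lower Bound)** *There are absolute constants $\beta,\varepsilon_0>0$ such that the following holds for every fixed $m\ge1$ and $0<\varepsilon\le\varepsilon_0$. Given an instance with unit capacities and $F=N$, and a set $S$ of $k$ locations, it is NP-hard to distinguish between two cases:*

*(i) some solution opens exactly $S$ and costs at most $km$;*

*(ii) every assignment to at most $(1+\varepsilon)k$ facilities, with copies allowed and with loads at most $1+\varepsilon$, costs more than $\beta m\log(1/\varepsilon)\cdot km$.*

**Corollary 7.2** *For such $m$ and $\varepsilon$, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves ratio $\beta m\log(1/\varepsilon)$ for either of the following tasks:*

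*(a) finding an $\varepsilon$-relaxed solution of the $k$-median problem;*

*(b) solving unsplittable facility location with hard uniform capacities, with capacity blowup $1+\varepsilon$.*

*The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof:** Part (a) is immediate. For (b), let $F=S$ and make all opening costs zero. ■

We reduce from bounded three-dimensional matching. An instance has three disjoint *sides* of $s$ elements each, and a set of triples, each with one element from every side.

**Theorem 7.3 (Petrank [16])** *There are constants $B\ge3$ and $\eta>0$ for which the following is NP-hard. Given an instance in which each element lies in at most $B$ triples, distinguish the case that there are $s$ disjoint triples from the case that there are at most $(1-\eta)s$.*

We may assume that each element lies in at least one triple. Let $k$ be the number of triples, so that $k\le Bs$. Put

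$$q=\lfloor\varepsilon^{-1/8}\rfloor,\quad\theta=\frac1{100(5q)^7},\quad m'=\max\{1,\lfloor m/2\rfloor\},\quad R=\lfloor m'\log_Bq\rfloor-2.$$

For small enough $\varepsilon_0$ we have $q\ge2$, $R=\Omega(m\log(1/\varepsilon))$, and $\varepsilon/\theta\le\eta/(8B)<1$.

### 7.1 The Construction

Join each triple to its three elements by edges of length 1. The resulting graph has maximum degree $B$. At most $B^{R+2}\le q^{m'}$ vertices lie within distance $R+1$ of any vertex. So we can greedily give each element $e$ a *name* $\chi(e)\in\{0,\dots,q-1\}^{m'}$ such that distinct elements within distance $R+1$ have distinct names. The metric is the graph distance truncated at $R+1$.

Each triple has one *triple client*, located at that triple, and $S$ is the set of these clients. An element that lies in $g$ triples has $g$ *element clients* at its location. One of them is *real* and the others are *dummies*. There are $4k$ clients in all.

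For each $l\le m'$, a client has a *code* consisting of seven integers.

- For each side there are two entries. They are $(1,\chi_l(e))$ for a client of an element $e$ of that side. They are $(-1,-\chi_l(e))$ for the client of a triple whose element in that side is $e$. They are $(0,0)$ for all other clients.
- The last entry is $1$, $1$, or $-2$ for a real client of the first, second, or third side, respectively. It is $0$ for all other clients.

Let $a_l$ be the integer that has these seven entries as its digits in base $5q$. Then $|\theta a_l|\le1/100$. The client's demand is $1/4+\theta a_l$ in resource $2l-1$ and, if $m\ge2$, it is $1/4-\theta a_l$ in resource $2l$. If a resource is left over, the demand in it is $1/4$.

Every weight lies in $[0.24m,0.26m]$. For each $l$, the codes of all clients sum to zero, so the total demand in each resource is $k$.

Call a set of four clients *perfect* if its numbers $a_l$ sum to zero for every $l$. Call it *compact* if its pairwise distances are at most $R$.

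**Claim 7.4** *A perfect compact set consists of the client of a triple and one client of each element of that triple. The three element clients are all real or all dummies.*

**Proof:** Each entry of a sum of four codes has absolute value at most $4q<5q$. So the codes of a perfect set sum to zero in every entry.

The first entry for each side shows that the set has as many clients from that side as it has triple clients. Hence it has exactly one client of each of the four kinds. The second entries show that each of its element clients has the same name as the triple's element in that side. By compactness these two elements are within distance $R+1$, so they coincide. The last entry sums to zero only if all three element clients are real or none is. ■

### 7.2 Proof of Theorem 7.1

Suppose that there are $s$ disjoint triples. Open $S$, and let each triple serve its own client. Each triple of the matching also serves the real clients of its elements. Each other triple serves one dummy of each of its elements. Every load is exactly 1, and the cost is at most $3k\cdot0.26m\le km$.

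Now suppose that there are at most $(1-\eta)s$ disjoint triples, and consider an assignment as in (ii). No facility has five clients, since their load would be at least $1.2$.

Since $\varepsilon<\theta$, a facility with four clients has $\sum a_1\le0$. If $m\ge2$, the complementary resources force $\sum a_l=0$ for every $l$. So, for every $m$, a facility whose client set is not perfect has load at most $1-\theta$ in the first resource. A facility with a perfect set has load exactly 1. The total demand is $k$, and there are at most $(1+\varepsilon)k$ facilities. Hence at most $\varepsilon k/\theta\le\eta k/(8B)$ facilities have sets that are not perfect.

By Claim 7.4, the perfect compact sets that contain real clients correspond to disjoint triples. So at least $\eta s$ real clients lie in other sets, and they occupy at least $\eta s/4\ge\eta k/(4B)$ facilities. It follows that at least $\eta k/(8B)$ facilities have sets that are perfect but not compact.

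Each such facility serves two clients at distance more than $R$ from each other, and so it costs more than $0.24mR$. The total cost exceeds $(0.03\,\eta R/B)\,km$. Since $R=\Omega(m\log(1/\varepsilon))$, the theorem follows. ■

## A Bounded k

This appendix covers the case $\varepsilon k<P^L+1$, in which $k$ is bounded by a function of $m$ and $\varepsilon$. The argument is standard.

**Lemma A.1** *For fixed $k$, $m$, and $\varepsilon$, we can find in polynomial time an assignment to at most $k$ distinct facilities with capacity blowup $1+\varepsilon$ and cost at most $C^*$.*

**Proof:** Call client $j$ *large* for facility $i$ if $\|d_j\|_\infty>\varepsilon u_i/(km)$. In an optimal solution, each facility serves at most $km^2/\varepsilon$ clients that are large for it. So we can enumerate the open facilities and their large clients in polynomial time.

For each choice, solve the linear program that assigns the remaining clients fractionally, at minimum cost and within the residual capacities. A client may use only facilities for which it is not large. For the correct choice, the total cost is at most $C^*$.

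There are at most $km$ capacity constraints, so a basic optimal solution splits at most $km$ clients. Assign each split client to the nearest facility that it uses. The cost does not increase, and the load of facility $i$ increases by at most $\varepsilon u_i$ in each resource. ■
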